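# The Optimality Gap of Polynomial-Time Appointment Scheduling with Unpunctual Patients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the appointment scheduling problem of Lipscomb, Liu and Kulkarni can be solved in polynomial time. One doctor, with capacity for $n$ patients per session, serves patients in order of arrival. Unpunctuality is independent across patients, and its distribution may depend on the appointment time. The cost rates are fixed, and service times are i.i.d. with a finite third moment. The fluid approximation gives schedules within $O(\sqrt n)$ of the optimum. For any finite set of appointment slots with explicitly given unpunctuality distributions, we give a deterministic polynomial-time algorithm whose gap is $O(\sqrt{n/\log n}\,(\log\log n)^{7/2})$. Its schedules are therefore asymptotically optimal on the diffusion scale. Under the Exponential Time Hypothesis, this worst-case rate is best possible up to a power of $\log\log n$. Unless P = NP, no polynomial-time algorithm guarantees a gap of $O(n^{1/2-\delta})$ for any $\delta>0$. For one explicit choice of cost rates, this last statement holds even when unpunctuality is i.i.d. and appointment times are unrestricted.

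## 1 Introduction

An outpatient clinic chooses when its patients are asked to come, but not when they actually come. If patients are served in a fixed order, the resulting optimization problem has a convex structure and can often be solved exactly. Unpunctual patients overtake one another, and this structure is lost. Clinics then rely on simulation, local search or asymptotic approximation.

Lipscomb, Liu and Kulkarni [24] formulated a general version of the problem, the queueing control problem (QCP). Regarding it as intractable, they replaced it by a fluid control problem (FCP), which they solve as a quadratic program (QP). Under regularity conditions, their schedule is within $O(\sqrt n)$ of optimal for a clinic of capacity $n$. This leaves two questions. Can an efficient method remove the $\sqrt n$ error? And is the QCP really intractable, given that its patients are interchangeable and there is no sequence to choose?

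We answer both questions, for fixed cost rates and i.i.d. service times with a finite third moment. Our contribution is threefold.

1. For finitely many slots with explicitly given distributions, a polynomial-time algorithm achieves the gap $O(\sqrt{n/\log n}\,(\log\log n)^{7/2})$ (Theorem 4.3). It needs no smoothness of the distributions and no uniqueness of the fluid solution. Corollary 4.4 covers unrestricted appointment times under mild regularity conditions.
2. Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm improves on this by more than a power of $\log\log n$ (Theorem 4.5). In the worst case, polynomial time therefore buys a factor of about $\sqrt{\log n}$ over the fluid rate, and no more.
3. For one explicit choice of costs, the exponent $1/2$ cannot be lowered even for i.i.d. unpunctuality, unless P = NP (Theorem 4.6).

Both directions have the same source. The FCP sees only the mean arrival curve, and many schedules can share that curve while having different covariances. Once the covariance is fixed, the diffusion-scale problem is convex. The choice of covariance, however, can be a concave minimization problem that encodes Max-Cut. Up to logarithmic factors, an accuracy of $\sqrt{n/K}$ requires guessing only $K$ bits about the covariance, and it suffices to approximate Max-Cut on $K$ vertices.

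## 2 Brief Literature Review

The analysis of appointment systems goes back to [3], and that of unpunctuality to [7]. We discuss only the work closest to ours.

For a fixed service order, Begen and Queyranne [6] obtain polynomial-time algorithms from discrete convexity. Multimodularity is used in [18] and [27]. The latter paper allows unpunctual patients, but needs punctuality assumptions for multimodularity. Computational methods for unpunctual patients include simulation optimization [20], local search [12] and stochastic programming [19]. The hardness results known to us, such as [21, 25], concern the sequencing of jobs with different characteristics.

Limit theorems for independent arrival times appear in [16], and large deviations for unpunctual scheduled arrivals in [13]. The two papers most relevant here are [2] and [24]. Armony, Atar and Honnappa [2] treat punctual patients with no-shows, and obtain diffusion-scale optimal schedules in a long-horizon limit. The model we use, and the rate $O(\sqrt n)$, are from [24].

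Several of our tools are borrowed. Enumerating a small cover of the possible noise laws is a familiar method in stochastic optimization [11, 23]. Our cover uses Beck's dyadic argument for the discrepancy of rectangles [4], and we compare expected maxima by the smoothing method of [9, 10].

## 3 Queueing Model

We use the model of [24], with the session normalized to $[0,1]$ and the service rate to $n$. A schedule is a list $\mathbf a=(a_1,\dots,a_m)$ of appointment times in $[0,1]$, and $m\ge0$ is also a decision.

Patient $i$ arrives at $T_i=a_i+U_i$, where the $U_i$ are independent and $P(U_i\le u)=F(u,a_i)$. We write
$$G_a(t)=F(t-a,a),\qquad t\in[0,1],$$
for the arrival distribution of a patient booked at $a$. Patients who arrive before time $0$ wait for the opening. Those who arrive after time $1$ are turned away, which also covers no-shows. Service is first-in-first-out, with ties broken by index, and patient $i$ needs time $\nu_i/n$.

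Let $Q(t)$ be the number of patients present, $I(t)$ the cumulative idle time, $O$ the overtime and $E(1)$ the number admitted. The QCP is to minimize
$$\mathcal C_n(\mathbf a)=\mathbb E\Big[c_w\int_0^\infty Q(t)\,dt+nc_iI(1)+nc_oO-rE(1)\Big].$$
This is the negative of the profit in [24], under the cost scaling used there. The *gap* of a schedule is its cost minus the infimum of $\mathcal C_n$ over the permitted schedules.

**Assumption 3.1.** The $\nu_i\ge0$ are i.i.d. and independent of the $U_i$. Their law is fixed, with mean $1$, rational variance $\sigma^2\ge0$ and a finite third moment. The rates $c_w,c_i>0$ and $c_o,r\ge0$ are fixed rationals.

This assumption holds throughout. Unless stated otherwise, constants $c,C>0$ and those in $O(\cdot)$ depend only on these data.

**Definition 3.2.** A *slotted instance* consists of $n$, a finite set of permitted appointment times, and the function $G_a$ for each of them. Each $G_a$ is piecewise linear with rational data, and jumps are allowed. Algorithms are deterministic, and output rational appointment times with their multiplicities. *Polynomial time* means polynomial in $n$ and in the length of the description of $F$.

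## 4 Asymptotic Framework

### 4.1 Reduction to the Expected Idle Time

Let
$$Z(t)=\frac1n\sum_i\nu_i1_{\{T_i\le t\}},\qquad H(t)=\mathbb EZ(t)=\frac1n\sum_iG_{a_i}(t)$$
be the work that has arrived by time $t$ and its mean. The Skorokhod formula gives $I(t)=\sup_{0\le s\le t}(s-Z(s))^+$. Put $\iota(t)=\mathbb EI(t)$ and $w(t)=H(t)-t+\iota(t)$, so that $w$ is the expected workload. Define
$$\Phi(H,\iota)=c_w\int_0^1w(t)\,dt+\frac{c_w}2w(1)^2+c_ow(1)+c_i\iota(1)-rH(1).$$

**Proposition 4.1.**

(i) Every schedule satisfies $|\mathcal C_n-n\Phi(H,\iota)|\le CH(1)$.

(ii) There is an integer constant $\bar H$ such that every schedule with gap at most $n$ has $H(1)\le\bar H$.

**Remark 4.2.** The FCP replaces $\iota(t)$ by $\sup_{s\le t}(s-H(s))^+$, which is no larger by Jensen's inequality. So $n$ times the optimal fluid cost is a lower bound on the optimal cost, up to $O(1)$. This is why Theorem 4.18 of [24] amounts to a gap of $O(\sqrt n)$.

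### 4.2 The Gap Achievable in Polynomial Time

**Theorem 4.3 (Algorithm).** Given a slotted instance and an integer $2\le K\le n^{1/4}$, the algorithm of Section 5 returns a schedule with gap at most $C\sqrt{n/K}\,\log K$. Its running time is $\exp(CK\log^5K)$ times a polynomial. In particular, the gap
$$O\Big(\sqrt{n/\log n}\;(\log\log n)^{7/2}\Big)\tag{1}$$
is achievable in polynomial time.

**Corollary 4.4.** Fix $F$ such that $G_a(t)$ is Lipschitz on $[0,1]^2$, can be evaluated within $1/n$ in time polynomial in $n$, and satisfies $\inf_aG_a(1)>0$. Then (1) is achievable in polynomial time when all appointment times in $[0,1]$ are permitted, with a constant depending on $F$.

The corollary covers normal and generalized Laplace unpunctuality, including the parametric drift examples of [24].

ETH [17] asserts that, for some $c>0$, 3-SAT on $N$ variables cannot be decided in time $O(2^{cN})$.

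**Theorem 4.5 (Lower bound).** There is an absolute constant $B$ such that the following holds for all data satisfying Assumption 3.1.

(i) Under ETH, no polynomial-time algorithm has gap $O(\sqrt{n/\log n}\,(\log\log n)^{-B})$ on all slotted instances.

(ii) If P ≠ NP, then for every $\delta>0$ no polynomial-time algorithm has gap $O(n^{1/2-\delta})$ on all slotted instances.

**Theorem 4.6 (I.i.d. unpunctuality).** Let $c_w=1$, $r=4/5$ and $c_i=c_o=1/1000$. Consider the instances in which the $U_i$ are i.i.d. with a piecewise constant density given in the input, and all appointment times in $[0,1]$ are permitted.

(i) Under ETH, no polynomial-time algorithm has gap $O(\sqrt n/(\log n)^{12})$ on all these instances.

(ii) If P ≠ NP, then for every $\delta>0$ none has gap $O(n^{1/2-\delta})$.

Both statements also hold when appointments are restricted to an equally spaced grid given in the input.

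## 5 Quadratic Programming Formulation

Describe a slotted schedule by $x=(x_a)$, where $nx_a$ patients are booked in slot $a$. The mean of $Z$, and $n$ times its covariance, are both linear in $x$:
$$H_x(t)=\sum_ax_aG_a(t),\qquad \Gamma_x(s,t)=\sum_ax_aG_a(s)\big(1+\sigma^2-G_a(t)\big)\quad(s\le t).$$
We use these formulas for all real $x\ge0$. Put $L=\lceil\log_2(K+1)\rceil+1$ and $D=KL^4$.

**Definition 5.1 (Noise models).** Take a list of at most $(1+\sigma^2)\bar HD+L^2$ intervals $[u_l,v_l]\subset\{0,\dots,K\}$, with repetitions allowed. Its *noise model* is the random vector
$$\xi_j=D^{-1/2}\sum_l\zeta_l1_{\{u_l\le j\le v_l\}},\qquad 0\le j\le K.$$
Here the $\zeta_l$ are independent, and each is $K^{-2}$ times a sum of $K^4$ independent fair signs. We set
$$\operatorname{err}(x,\xi)=\max_{j\le j'}\big|\Gamma_x(j/K,j'/K)-\operatorname{Cov}(\xi_j,\xi_{j'})\big|.$$

There are $\exp(O(K\log^5K))$ noise models, and each takes at most $\exp(O(K\log^5K))$ values. We call these values scenarios.

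**Lemma 5.2.** If $H_x(1)\le\bar H$, then some noise model has $\operatorname{err}(x,\xi)\le1/K$.

Let $N=nK$ and $\mathbb S=\{0,1/N,\dots,1\}$. For $t\in\mathbb S$ define
$$\iota_\xi(t)=\mathbb E\max_{s\in\mathbb S,\,s\le t}\Big(s-H_x(s)-\frac{\xi_{\lfloor Ks\rfloor}}{\sqrt n}\Big)^+,\qquad w_\xi(t)=H_x(t)-t+\iota_\xi(t),$$
and let
$$\Phi_\xi(x)=\frac{c_w}N\sum_{t\in\mathbb S,\,t<1}w_\xi(t)+\frac{c_w}2\big(w_\xi(1)^+\big)^2+c_ow_\xi(1)+c_i\iota_\xi(1)-rH_x(1).$$

**Proposition 5.3.** Let $2\le K\le n^{1/4}$. Suppose that $nx$ is integral, $H_x(1)\le C_1$ and $\operatorname{err}(x,\xi)\le C_1/K$. Then
$$|\mathcal C_n(x)-n\Phi_\xi(x)|\le C\sqrt{n/K}\,\log K,$$
where $C$ may depend on $C_1$.

**Definition 5.4 (QP).** For a noise model $\xi$, the program $\mathrm{QP}(\xi)$ minimizes $\Phi_\xi(x)$ subject to
$$x\ge0,\qquad H_x(1)\le\bar H,\qquad \operatorname{err}(x,\xi)\le1/K.$$

The objective is nondecreasing in each running maximum. We may therefore introduce one upper-bounding variable for each scenario and each $t\in\mathbb S$, and one for $w_\xi(1)^+$. This gives a convex quadratic program with linear constraints.

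The algorithm solves $\mathrm{QP}(\xi)$ for every noise model, keeps a solution $x$ of least value, and rounds $nx$ to integers by Lemma A.1. The rounding is specified in the proof of Theorem 4.3.

## 6 Hard Instances

### 6.1 A Bound That Isolates the Variances

Fix $h>0$, $R\ge2$, an integer $J$, and times $b_0\ge0$ and $b_1$ with $b_0+(3J+1)h\le b_1\le1-h$. For $1\le j\le J$ let $\tau_j=b_0+(3j-2)h$. *Cell* $j$ has first half $(\tau_j,\tau_j+h]$ and second half $(\tau_j+h,\tau_j+2h]$. Let $B_j$ be the uniform probability law on $[\tau_j,\tau_j+h/2]\cup[\tau_j+h,\tau_j+3h/2]$.

A nondecreasing right-continuous $H^*$ is a *target profile* if $H^*(b_0)=b_0$, if $H^*(t)\ge\min(t+h,b_0)$ on $[0,b_0]$, and if
$$dH^*=2h\sum_jB_j+R\,1_{[b_1,1]}\,dt\quad\text{on }(b_0,1].$$
Its fluid queue is busy until $b_0$, idle between cells, and busy after $b_1$. In each cell it touches zero at the midpoint. It ends at the level $q=(R-1)(1-b_1)$.

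Let $d(t)$ equal $b_0-t^+$ for $t\le b_0$, $\tau_j+3h/2-t$ on the first half of cell $j$, $\tau_j+2h-t$ on its second half, and $0$ elsewhere. Note that $\int d\,dB_j=h$. Define the price of an arrival at time $t$ by
$$g(t)=\begin{cases}c_wd(t)-c_i-r,&t\le b_1,\\ c_w(1-t+q)+c_o-r,&b_1<t\le1,\\0,&t>1.\end{cases}$$
Let $\rho(a)$ be the expected price of a patient booked at $a$, and let $Z_j=Z(\tau_j+h)-Z(\tau_j)$.

**Proposition 6.1.** There is a number $\kappa$, independent of the schedule, such that
$$\mathcal L_n(\mathbf a)=n\kappa+\sum_i\rho(a_i)+\frac{c_whn}2\sum_{j=1}^J\mathbb E|Z_j-h|$$
has the following properties.

(i) Every schedule satisfies $\mathcal C_n\ge\mathcal L_n-CH(1)$.

(ii) Suppose that $R\le C_1$, $h\ge2n^{-1/4}$, $J\le n^{1/8}$, and $\sup|H-H^*|\le n^{-7/8}$ for some target profile. Then $\mathcal C_n\le\mathcal L_n+Cn^{2/5}$, where $C$ may depend on $C_1$.

### 6.2 Encoding a Graph

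Take a $\Delta$-regular loopless multigraph on $k$ vertices, where $\Delta$ is the constant of Theorem A.4. Each vertex $v$ has four *types*, $(v,1),\dots,(v,4)$. Let
$$P_1=(2,0,1,1),\quad P_2=(0,2,1,1),\quad P_3=(1,1,2,0),\quad P_4=(1,1,0,2).$$
We build a matrix $M$ whose columns are the types. Unspecified entries are zero.

- For each vertex $v$ and each $l\in\{1,2,3,4\}$, one row has $P_l$ in the columns of $v$.
- For each edge $vv'$ and each $l$, one row has $P_l/2$ in the columns of $v$ and $P_{l+2}/2$ in those of $v'$, with indices taken modulo 4.
- All these rows are then listed again in reverse order.

Every column has sum $S=8+4\Delta$, all columns have the same sum of squares, and there are $J=Sk$ rows. Number the types $p=0,\dots,4k-1$ so that $(v,1),(v,3),(v,4),(v,2)$ are consecutive, in this order.

For $z\in[0,1]^k$, let $u(z)$ have the entries $\frac12(z_v,z_v,1-z_v,1-z_v)$ at $(v,1),\dots,(v,4)$. Then $Mu(z)=\mathbf 1$ for every $z$.

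Set
$$\bar m=b_0+2Jh+R(1-b_1),\qquad\lambda=1-\frac{b_0}{\bar m},\qquad\chi=\frac{2Jh}{\lambda\bar m},\qquad\theta=\frac{\lambda\chi}{2S}=\frac{kh}{\bar m},$$
and define the probability laws
$$\mu_p=\frac\chi S\sum_jM_{jp}B_j+(1-\chi)\,\mathrm{Unif}[b_1,1].$$
Because of the reversed copy of the rows, all $\mu_p$ have the same mean.

### 6.3 Two Unpunctuality Models

**Model A (time dependent).** Let $b_0=0$ and $h=1/(6J)$. Fix a rational $b_1\in[3/4,1)$ with $2(1-b_1)(c_w+c_o)<c_i/6$. There are $4k$ slots, called the *nominal times*. A patient in slot $p$ has arrival law $\mu_p$. Put $\alpha_p=1$.

**Model B (i.i.d.).** Use the costs of Theorem 4.6, and let
$$\ell=k^{-2},\qquad h=k^{-4},\qquad b_0=1-\ell/4,\qquad b_1=1-\ell/8.$$
Let $\Pi$ take values in $\{0,\dots,2/\ell\}$ with $P(\Pi\ge p)=\alpha_p:=(1-\lambda)^p$. Given $\Pi$, let $U_0$ have law $\mu_{\Pi\bmod 4k}$. The unpunctuality is $U=U_0-\ell\Pi$. The nominal times are $p\ell$ for $0\le p\le1/\ell$, and $p\ell$ has type $p\bmod4k$.

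It remains to choose $R$.

**Lemma 6.2.** For large $k$, in either model, a rational $R\in[2,C]$ can be computed in time polynomial in $k$ and $\log n$ such that $|\rho(a)|\le1/n$ at every nominal time. In Model B we also have
$$\rho(a)\ge\tfrac1{20}\operatorname{dist}(a,\ell\mathbb Z)-\tfrac1n\qquad\text{for all }a\in[0,1].$$

**Proposition 6.3.** Let $k$ be large and $n\ge k^{40}$. In either model, from a schedule with gap $\mathcal G\le\sqrt n$ one can compute in polynomial time a cut whose size is below the maximum by at most
$$C\,\frac{\mathcal G+n^{2/5}}{\sqrt n\,h^{3/2}\theta^2}+C.$$
This remains true in Model B if only nominal times are permitted.

## 7 Conclusion

For slotted instances, and under ETH, the best worst-case gap achievable in polynomial time is $\sqrt{n/\log n}$, up to powers of $\log\log n$. Diffusion-scale optimality is thus attainable efficiently, while the exponent in the fluid guarantee of [24] cannot be improved.

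The algorithm is of theoretical interest, since its enumeration is far too large for an ordinary clinic. For slotted instances with i.i.d. unpunctuality, we have not determined the correct power of $\log n$. Our hard densities oscillate rapidly, and the complexity for unimodal densities remains open.

## Appendix A: Mathematical Prerequisites

**Lemma A.1 (Beck–Fiala rounding [5]).** Suppose every column of a matrix $A$ has $\ell^1$ norm at most $\Lambda$. Then any vector $y$ can be rounded to $y'$, with $y'_a\in\{\lfloor y_a\rfloor,\lceil y_a\rceil\}$, so that $\|A(y-y')\|_\infty\le\Lambda$. For rational data this takes polynomial time.

**Lemma A.2 (Mean central limit theorem [15]).** Let $\eta_i$ be independent and centered, with total variance $s^2>0$. The Wasserstein-1 distance between $\sum\eta_i$ and $N(0,s^2)$ is at most $s^{-2}\sum\mathbb E|\eta_i|^3$.

**Lemma A.3 (after [9, 10]).** Let $K\ge2$, and let $X$ and $X'$ be sums of independent centered vectors in $\mathbb R^{K+1}$. Suppose that in each sum the third moments of the sup norms of the summands add up to at most $C_1K^{-2}$. Suppose also that the two covariance matrices differ entrywise by at most $C_1/K$. If $f(y)=\max_{j\le j_0}(e_j-y_j)^+$ for some $j_0\le K$ and real $e_j$, then
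$$|\mathbb Ef(X)-\mathbb Ef(X')|\le CK^{-1/2}\log K,$$
where $C$ depends only on $C_1$.

*Proof.* The function $\tilde f(y)=K^{-1/2}\log(1+\sum_{j\le j_0}\exp(\sqrt K(e_j-y_j)))$ is within $K^{-1/2}\log(K+2)$ of $f$. The absolute values of its second partial derivatives sum to at most $2\sqrt K$, and those of its third to at most $6K$.

A centered Gaussian vector $\eta'$ with the covariance of a summand $\eta$ satisfies $\mathbb E\|\eta'\|_\infty^3\le C(\log K)^{3/2}\mathbb E\|\eta\|_\infty^3$. By Taylor's formula, replacing the summands one at a time by such Gaussians changes $\mathbb E\tilde f$ by at most $C(\log K)^{3/2}/K$. Gaussian interpolation between the two resulting vectors changes it by at most $C_1/\sqrt K$. ∎

**Theorem A.4 (Max-Cut).** There are constants $\Delta$, $\delta_0>0$ and $B_0>0$ with the following property. Finding a cut within $\delta_0k$ of the maximum, in a $\Delta$-regular loopless multigraph on $k$ vertices, is NP-hard. Under ETH it cannot be done in time $2^{k/(\log k)^{B_0}}$.

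For bounded-degree graphs this is the standard combination of the sparsification lemma [17], the quasi-linear PCP theorem [14], and the linear-size reductions in [26, 1]. To obtain regularity, take two copies of the graph and join each vertex to its twin by enough parallel edges. The new maximum cut is twice the old one plus the number of added edges.

## Appendix B: Mathematical Proofs

**Proof of Proposition 4.1.** Let $W$ be the workload, so that $O=W(1)$. Let $D_i$ be the time that an admitted patient waits after $T_i^+$; it does not depend on $\nu_i$. Summing over admitted patients as in [8],
$$\int_0^\infty Q=\sum_i\Big(D_i+\frac{\nu_i}n\Big),\qquad\int_0^1W+\frac{W(1)^2}2=\sum_i\Big(\frac{D_i\nu_i}n+\frac{\nu_i^2}{2n^2}\Big).$$
Taking expectations gives
$$\mathbb E\int_0^\infty Q=n\int_0^1w+\frac n2\,\mathbb EW(1)^2+O(H(1)).$$
Deleting patient $i$ changes $W(1)$ by at most $\nu_i1_{\{T_i\le1\}}/n$. The Efron–Stein inequality then gives $\operatorname{Var}W(1)\le CH(1)/n$, and (i) follows.

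Since $w\ge0$ and $w(1)\ge H(1)-1$, we have $\mathcal C_n/n\ge\frac{c_w}2((H(1)-1)^+)^2-CH(1)$. The empty schedule costs $nc_i$. This proves (ii). ∎

From now on let $X=\sqrt n(Z-H)$ and $Y(s)=s-Z(s)$.

**Lemma B.1.** Let $H(1)\le C_1$. Then $\mathbb E\sup_{[0,1]}X^2\le C$. Moreover, let $A_1,\dots,A_p\subset(0,1]$, with $p\ge2$, be disjoint left-open intervals with left endpoints $e_j$ and $H$-mass at most $\eta$ each. Then
$$\mathbb E\max_j\sup_{s\in A_j}|X(s)-X(e_j)|\le C\sqrt{(\eta+n^{-1/3})\log p}.$$
The constants may depend on $C_1$.

*Proof.* By symmetrization we may replace $X(s)$, at the cost of a constant factor, by $n^{-1/2}\sum_i\epsilon_i\nu_i1_{\{T_i\le s\}}$ with independent signs $\epsilon_i$. Given all $(T_i,\nu_i)$, this is a partial-sum process. Doob's inequality gives the first claim.

The inequalities of Lévy and Hoeffding bound the second expectation by $C\sqrt{\log p}\,(\mathbb E\max_j\Sigma_j)^{1/2}$, where $\Sigma_j=n^{-1}\sum_i\nu_i^21_{\{T_i\in A_j\}}$. We have $\mathbb E\Sigma_j\le C\eta$. The von Bahr–Esseen inequality gives $\sum_j\mathbb E|\Sigma_j-\mathbb E\Sigma_j|^{3/2}\le Cn^{-1/2}$. Hence $\mathbb E\max_j\Sigma_j\le C(\eta+n^{-1/3})$. ∎

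**Proof of Lemma 5.2.** For slot $a$, let $\kappa_a$ be the least $j\in\{0,\dots,K\}$ such that the patient has arrived by $j/K$, or $K+1$ if there is none. Let $\kappa_a'$ be an independent copy. For $0\le u\le v\le K$ put
$$\pi(u,v)=\sum_ax_aP(\kappa_a=u)\big[P(\kappa'_a=v+1)+\sigma^21_{\{v=K\}}\big].$$
This measure has mass at most $(1+\sigma^2)\bar H$. For $j\le j'$,
$$\Gamma_x(j/K,j'/K)=\pi\{u\le j,\ v\ge j'\}.$$

Each point lies in $L^2$ products of dyadic intervals, and each such quadrant is a disjoint union of at most $L^2$ of them. Apply Lemma A.1 to $D\pi$, with these products as the rows. We obtain integer weights whose error is at most $L^4$ on each quadrant and at most $L^2$ in total mass.

List each interval $[u,v]$ as many times as its integer weight. Then $\operatorname{Cov}(\xi_j,\xi_{j'})$ is the integer weight of the quadrant divided by $D$. The error is at most $L^4/D=1/K$. ∎

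**Proof of Proposition 5.3.** Put $t_j=j/K$. We first freeze the noise between these points, by comparing $I(t)$ with
$$\tilde I(t)=\sup_{s\le t}\Big(s-H(s)-\frac{X(t_{\lfloor Ks\rfloor})}{\sqrt n}\Big)^+.$$
Let $A_j=\{s\in(t_j,t_{j+1}):H(s)-H(t_j)\le2/K\}$. When both suprema are restricted to the grid points and the sets $A_j$, Lemma B.1 bounds their expected difference by $C\sqrt{\log K/(Kn)}$.

Now consider $s\in(t_j,t_{j+1})\setminus A_j$. In $\tilde I$, the term at $s$ is smaller than the term at $t_j$. In $I$, we have
$$Y(s)\le Y(t_j)+1/K-\big(Z(s_j^*)-Z(t_j)\big),$$
where $s_j^*$ is the infimum of such $s$. By right continuity, the increment $Z(s_j^*)-Z(t_j)$ has a mean $\mu\ge2/K$. Its variance is at most $C\mu/n$, so by Chebyshev's inequality it is below $1/K$ with probability at most $CK/n$. Summing over $j$, these points add at most $CK/n$ to the expected supremum. Thus
$$\mathbb E|I(t)-\tilde I(t)|\le C\sqrt{\log K/(Kn)}.$$

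Since $H$ is nondecreasing, restricting $\tilde I(t)$ to $s\in\mathbb S$ changes it by at most $1/N$. After this restriction, $\sqrt n\,\tilde I(t)=f(X(t_0),\dots,X(t_K))$ for a function $f$ as in Lemma A.3, and $\sqrt n\,\iota_\xi(t)=\mathbb Ef(\xi)$.

For $X$, the third moments of the summands add up to at most $Cn^{-3/2}\sum_iG_{a_i}(1)\le Cn^{-1/2}\le CK^{-2}$. The vector $\xi$ has $O(DK^4)$ summands of norm $D^{-1/2}K^{-2}$, so the same bound holds. Lemma A.3 gives
$$\max_{t\in\mathbb S}|\iota(t)-\iota_\xi(t)|\le\frac{C\log K}{\sqrt{Kn}}.$$
The functions $H$ and $\iota$ are bounded and monotone, so the Riemann sum has error $O(1/N)$. Proposition 4.1(i) completes the proof. ∎

**Proof of Theorem 4.3.** Discard the slots with $G_a(1)=0$. By Proposition 4.1(ii), an optimal schedule $x^*$ exists and has $H_{x^*}(1)\le\bar H$. By Lemma 5.2 it is feasible for some $\mathrm{QP}(\xi^*)$. The pair $(x,\xi)$ kept by the algorithm therefore satisfies $\Phi_\xi(x)\le\Phi_{\xi^*}(x^*)$.

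We round $nx$ to an integer vector $nx'$ by Lemma A.1, using two groups of rows.

- Regard the restriction of $G_a$ to $\mathbb S$ as a distribution function on $\mathbb S$. The first group records its mass on each dyadic interval of $\mathbb S$.
- The second group records $K^{-2}G_a(t_j)(1+\sigma^2-G_a(t_{j'}))$ for $j\le j'$.

Each column has $\ell^1$ norm $O(\log n)$. Hence
$$\max_{\mathbb S}|H_{x'}-H_x|\le\frac{C\log^2n}n,\qquad\operatorname{err}(x',\xi)\le\frac1K+\frac{CK^2\log n}n\le\frac CK.$$
Since $\mathbb E\|\xi\|_\infty\le C\sqrt K$, the quantity $w_\xi(1)$ is bounded. It follows that $\Phi_\xi(x')\le\Phi_\xi(x)+C\log^2n/n$. Applying Proposition 5.3 to $(x',\xi)$ and to $(x^*,\xi^*)$ gives the stated gap.

Replacing the values of $\xi_j/\sqrt n$ by rationals within $1/n$ changes each objective by $O(1/n)$. Convex QPs with rational data are solvable in polynomial time [22], so the counts after Definition 5.1 give the running time. For (1), take $K=\max\{2,\lfloor\log n/(\log\log n)^5\rfloor\}$. ∎

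**Proof of Corollary 4.4.** With all other variables fixed, $I(t)$ is nondecreasing in $T_i$, with total increase at most $\nu_i/n$. Changing one arrival distribution by $\varepsilon$ in the sup norm therefore changes $H$ and $\iota$ by at most $\varepsilon/n$.

Take slots of mesh $1/n$ and rational piecewise linear approximations of the $G_a$ with error $O(1/n)$. By Proposition 4.1(i), passing between this instance and the original one changes the cost of any schedule with $O(n)$ patients by $O(1)$. In both problems, all schedules with gap at most $n$ have $O(n)$ patients, because $\inf_aG_a(1)>0$. Now apply Theorem 4.3. ∎

**Proof of Proposition 6.1.** Define
$$I^\circ(t)=\begin{cases}0,&t\le b_0,\\Y(\tau_j),&t\text{ in the first half of cell }j,\\\max\{Y(\tau_j),Y(\tau_j+h)\},&t\text{ in the second half of cell }j,\\Y(b_1),&t>b_1,\\Y(t),&\text{otherwise.}\end{cases}$$
Then $I\ge I^\circ$. The maximum in the third line is the average of its two terms plus $\frac12|Z_j-h|$.

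In $\Phi$, first replace $w(1)^2/2$ by its lower bound $qw(1)-q^2/2$, and then replace $\iota$ by $\mathbb EI^\circ$. The result is $\frac{c_wh}2\sum_j\mathbb E|Z_j-h|$ plus an affine function of $H$. In this affine function, a unit mass of $dH$ at $t\le b_1$ adds $d(t)$ to $\int w$, adds nothing to $w(1)$, and subtracts $1$ from $\iota(1)$. A unit mass at $t\in(b_1,1]$ adds $1-t$ to $\int w$ and $1$ to $w(1)$. The affine function is therefore
$$\kappa+\int_{[0,1]}g\,dH=\kappa+\frac1n\sum_i\rho(a_i),$$
where $dH$ includes the mass $H(0)$ at $0$. This proves (i).

For (ii), let $\Xi=\sup|Z-H^*|$ and $\delta=n^{-1/4}$. Lemma B.1 gives $\mathbb E\Xi^2\le C/n$. Put $y^*(s)=s-H^*(s)$ and $i^*(t)=\sup_{s\le t}y^*(s)^+$. Both $I$ and $I^\circ$ are within $\Xi$ of $i^*$. In particular, the first replacement loses only $c_w(w(1)-q)^2/2=O(1/n)$.

Call $t$ *regular* if it is farther than $\delta$ from $b_0$, from $b_1$, and from all endpoints and midpoints of cells. The point $t=1$ is regular. The other points have total length $O(J\delta)$, so they contribute $O(Jn^{-3/4})$ to $\int\mathbb E(I-I^\circ)$. For each $t$, the event $\{\Xi>\delta/2\}$ contributes at most $4\mathbb E\Xi^2/\delta=O(n^{-3/4})$ to $\mathbb E(I(t)-I^\circ(t))$.

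Now let $t$ be regular and $\Xi\le\delta/2$. If $t<b_0$, then $y^*<-\delta$ on $[0,t]$, and so $I(t)=0$. If $t>b_0$, then $I^\circ(t)>0$, and only times $s$ with $y^*(s)\ge i^*(t)-\delta$ can have $Y(s)>I^\circ(t)$.

On $[b_0,b_1]$, the function $y^*$ has slope $1$ outside the cells, and slopes $-1$ and then $1$ on each half-cell. After $b_1$ its slope is at most $-1$. So every such $s\le t$ lies in $[b_0,1]$ and is within $\delta$ of a time $s'$ used in $I^\circ(t)$. Also $y^*(s)\le y^*(s')$. Hence $I(t)-I^\circ(t)$ is at most the largest oscillation of $Z-H^*$ over a subinterval of $[b_0,1]$ of length $\delta$. By Lemma B.1, this has expectation $O(n^{-5/8}\sqrt{\log n})$.

Multiplied by $n$, all these errors are $O(n^{2/5})$. ∎

**Proof of Lemma 6.2.** *Model A.* Since $\int d\,dB_j=h$ and $2Jh=1/3$, all slots have the same price $\rho$, given by
$$\bar m\rho=\tfrac13(c_wh-c_i-r)+R(1-b_1)\big[c_w(1-b_1)(R-\tfrac12)+c_o-r\big].$$
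For large $k$ this is negative at $R=2$ and positive at a sufficiently large constant $R$. Bisection finds the required value.

*Model B, nominal times.* Take $R\in[2,4]$. Uniformly in $R$, as $k\to\infty$,
$$Jh=o(\ell),\qquad\bar m\to1,\qquad\lambda=(R/8+o(1))\ell,$$
and $\alpha_p\ge1/2$ for $p\le1/\ell$.

A patient booked at $p\ell$ arrives at $U_0-(\Pi-p)\ell$, and is admitted exactly when $\Pi\ge p$. Given $\Pi-p$, the expected price does not depend on the type of $U_0$:

- If $\Pi=p$, this holds because $\int d\,dB_j=h$.
- If $0<\Pi-p<1/\ell$, the arrival is in $(0,b_0)$. There $g$ is affine, and all $\mu_p$ have the same mean.
- If $\Pi-p\ge1/\ell$, the arrival is at or before $0$, where $g$ is constant.

The truncation of $\Pi$ affects only the last case. The memoryless property therefore gives $\rho(p\ell)=\alpha_p\rho(0)$. Moreover,
$$\rho(0)=\mathbb E\min(\ell\Pi,1)-c_i-r+o(1)=\tfrac8R\big(1-e^{-R/8}\big)-0.801+o(1).$$
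The first term exceeds $0.88$ at $R=2$ and is below $0.79$ at $R=4$. Also, $\rho(0)$ is an explicit rational function of $R$ whose derivative is bounded by a polynomial in $k$. Bisection again applies.

*Model B, other times.* Let $a=p\ell-s$ with $1\le p\le1/\ell$ and $0\le s\le\ell$. Split the law of $U$ into its *cell part*, coming from the $B_j$, and its *closing part*, coming from $\mathrm{Unif}[b_1,1]$. On $(0,1]$, the corresponding densities of $a+U$ are $O(k)$ and at most $\alpha_{p-1}R/\bar m\le5\alpha_p$, respectively.

Write $g=g_0+g_1+g_2-r1_{(-\infty,1]}$, where $g_0(t)=(b_0-t^+)^+$, $g_1=d-g_0$, and
$$g_2(t)=-c_i1_{\{t\le b_1\}}+(1-t+q+c_o)1_{\{b_1<t\le1\}}.$$
The total variation of $g_1$ is $4Jh$, and that of $g_2$ is $0.003+o(1)$. As a function of $s$, the price $\rho(a)$ is a sum of four terms.

1. The term from $g_0$ has derivative $P(0<a+U<b_0)=\alpha_p(1-e^{-R/8}+o(1))$, which lies in $[0.21\alpha_p,\,0.4\alpha_p]$.
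2. The term from $g_1$, together with $g_2$ on the closing part, has derivative bounded by density times total variation. This is at most $O(kJh)+5\alpha_p(0.003+o(1))\le0.02\alpha_p$ in absolute value.
3. The term from $-r1_{(-\infty,1]}$ on the closing part has derivative $0$ for $s<7\ell/8$. For $s>7\ell/8$ its derivative is $-r\alpha_{p-1}R/\bar m\le-1.5\alpha_p$.
4. The term from $g_2-r1_{(-\infty,1]}$ on the cell part varies only through the event $\Pi=p-1$. It is constant on $[0,\ell/10]$ and on $[9\ell/10,\ell]$, and its oscillation is $O(Jh)=o(\ell)$.

The sum of the first three terms has derivative at least $0.19\alpha_p$ on $(0,7\ell/8)$, and at most $-\alpha_p$ on $(7\ell/8,\ell)$. Integrate from $s=0$ in the first range and from $s=\ell$ in the second. Since $\alpha_p\ge1/2$, the claimed bound follows. ∎

**Proof of Proposition 6.3.**

*Step 1: normal approximation.* Let $y_{ij}$ be the probability that patient $i$ arrives in the first half of cell $j$. Put
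$$H_j=\mathbb EZ_j=\frac1n\sum_iy_{ij},\qquad V_j=n\operatorname{Var}Z_j=\frac1n\sum_iy_{ij}(1+\sigma^2-y_{ij}).$$
Each centered summand of $nZ_j$ has third absolute moment at most $C$ times its variance. For $\sigma>0$, this is because the third moment is $O(y_{ij})$ and the variance is at least $\sigma^2y_{ij}$. For $\sigma=0$, the summand is bounded by $1$. Jensen's inequality and Lemma A.2 give
$$\max\Big\{|H_j-h|,\ \sqrt{\tfrac{2V_j}{\pi n}}-\tfrac Cn\Big\}\le\mathbb E|Z_j-h|\le|H_j-h|+\sqrt{\tfrac{2V_j}{\pi n}}+\tfrac Cn.\tag{2}$$

A patient at nominal time number $p$ has $y_{ij}=\theta\alpha_pM_{j,\,p\bmod4k}$. Suppose that $nx_p$ patients are booked there, and none at non-nominal times. For each type $p'$ put $u_{p'}=(\theta/h)\sum_{p\equiv p'}\alpha_px_p$, with congruence modulo $4k$. Since $\alpha_p$ is nonincreasing,
$$H_j=h(Mu)_j,\qquad V_j\ge h\Big[(1+\sigma^2)(Mu)_j-\theta\sum_{p<4k}\alpha_pM_{jp}^2u_p\Big].\tag{3}$$
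Equality holds if only the times with $p<4k$ are used. Define
$$\Psi(z)=\sum_{j=1}^J\Big(1+\sigma^2-\theta\sum_{p<4k}\alpha_pM_{jp}^2u_p(z)\Big)^{1/2},\qquad\beta=\frac{c_wh^{3/2}}{\sqrt{2\pi}}.$$
Every radicand is at least $1/2$, because $\theta\le1/(2S)$.

*Step 2: an upper bound on the optimum.* Let $z^*\in\{0,1\}^k$ be a maximum cut. Put $x_p=hu_p(z^*)/(\theta\alpha_p)$ for $p<4k$, so that $\sum_p\alpha_px_p=\bar m$. The mean arrival curve $H^*$ of $x$ has $H^*(b_0)=(1-\lambda)\bar m=b_0$. It has the form required of a target profile on $(b_0,1]$, because $Mu(z^*)=\mathbf 1$.

In Model B we must also check $t\le b_0$. If $1-(l+1)\ell\le t<1-l\ell$, then $H^*(t)\ge b_0(1-\lambda)^l$. For $l=0$ this is $b_0$. For $l\ge1$ it is at least $1-\ell/4-0.6\,l\ell\ge t+h$. So $H^*$ is a target profile in both models.

Book $\lfloor nx_p\rfloor$ patients at nominal time number $p$. This changes $H$, $H_j$ and $V_j$ by $O(k/n)$. Proposition 6.1(ii), Lemma 6.2, (2) and (3) yield
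$$\inf\mathcal C_n\le n\kappa+\beta\sqrt n\,\Psi(z^*)+Cn^{2/5}.\tag{4}$$

*Step 3: decoding a schedule.* Let $\mathbf a$ have gap $\mathcal G\le\sqrt n$. Every patient is admitted with probability at least $1/2$, so $m\le2\bar Hn$. By (4), $\mathcal C_n(\mathbf a)\le n\kappa+C\sqrt n$. Proposition 6.1(i), Lemma 6.2 and (2) then imply
$$|H_j-h|\le\frac C{h\sqrt n}\quad\text{for all }j.$$
In Model B they also imply $\sum_i\operatorname{dist}(a_i,\ell\mathbb Z)\le C\sqrt n$.

In Model B, move each appointment to the nearest nominal time. The arrival densities on $(0,1]$ are $O(k)$, so each $H_j$ and $V_j$ changes by at most $Ck/\sqrt n\le C/(h\sqrt n)$.

In both models we now have a vector $u$ as in (3), with $\|Mu-\mathbf1\|_\infty\le C\varepsilon$, where $\varepsilon=h^{-2}n^{-1/2}$. The combinations $P_1-P_2$, $P_3-P_4$ and $P_1+P_2$ of the vertex rows show that
$$\|u-u(z)\|_\infty\le C\varepsilon,\qquad\text{where }z_v=\min\{1,\,u_{(v,1)}+u_{(v,2)}\}.$$
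By (3), the variances of the original schedule satisfy $\sum_j\sqrt{V_j/h}\ge\Psi(z)-CJ\varepsilon$. Note that $\beta\sqrt n\,J\varepsilon=O(k^3)$. Proposition 6.1(i), Lemma 6.2 and (2) therefore give
$$\mathcal C_n(\mathbf a)\ge n\kappa+\beta\sqrt n\,\Psi(z)-Cn^{2/5}.$$
Comparing with (4),
$$\Psi(z)\le\Psi(z^*)+C\,\frac{\mathcal G+n^{2/5}}{\sqrt n\,h^{3/2}}.\tag{5}$$

*Step 4: from variances to cuts.* Let $\Psi^0$ be $\Psi$ with every $\alpha_p$ replaced by $1$. Write $f(y)=\sqrt{1+\sigma^2-\theta y}$. For the vertex rows $P_1$ and $P_2$, the sum $\sum_pM_{jp}^2u_p(z)$ equals $1+z_v$. For $P_3$ and $P_4$ it equals $2-z_v$. Hence
$$\Psi^0(z)=4\sum_v\big[f(1+z_v)+f(2-z_v)\big]+4\sum_{vv'}\phi(z_v-z_{v'}),$$
where the second sum is over edges and $\phi(y)=f\big(\frac{3+y}4\big)+f\big(\frac{3-y}4\big)$.

Each vertex term is concave and takes its minimum at both $z_v=0$ and $z_v=1$. The function $\phi$ is even, with $\phi''\le-c\theta^2$. Put $\gamma=4(\phi(0)-\phi(1))\ge c\theta^2$. By concavity,
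$$\Psi^0(z)\ge\Psi^0(0)-\gamma\sum_{vv'}|z_v-z_{v'}|,\tag{6}$$
with equality for $z\in\{0,1\}^k$.

In Model A, $\Psi=\Psi^0$. In Model B, $\theta\asymp k^{-3}$ and $1-\alpha_p=O(1/k)$ for $p<4k$. All columns of $M$ have the same sum of squares $S_2$, so Taylor's formula gives
$$\Psi(z)-\Psi^0(z)=\frac{\theta S_2}{2\sqrt{1+\sigma^2}}\sum_{p<4k}(1-\alpha_p)u_p(z)+O(\theta^2).$$
By the numbering of the types, the coefficient of $z_v$ in this sum has absolute value at most
$$\tfrac12\big[1+(1-\lambda)^3-(1-\lambda)-(1-\lambda)^2\big]\le\lambda^2=O(k^{-4}).$$
So in both models, $\Psi-\Psi^0$ is constant up to $O(\theta^2)$.

Combining (5) and (6), the sum $\sum_{vv'}|z_v-z_{v'}|$ is below the maximum cut by at most the stated amount. This sum is the average over $t\in[0,1]$ of the size of the cut $\{v:z_v>t\}$. The best of these at most $k+1$ cuts is the required one.

Step 2 used only nominal times, which gives the last assertion. ∎

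**Proof of Theorems 4.5 and 4.6.** In Model A, $h^{3/2}\theta^2\asymp k^{-3/2}$. In Model B, $h^{3/2}\theta^2\asymp k^{-12}$. Proposition 6.3 therefore produces a cut within $o(k)$ of the maximum whenever
$$\mathcal G+n^{2/5}=o\big(\sqrt n\,k^{-1/2}\big)\ \text{ in Model A},\qquad\mathcal G+n^{2/5}=o\big(\sqrt n\,k^{-11}\big)\ \text{ in Model B}.\tag{7}$$
Both instances can be built in time polynomial in $k$ and $\log n$.

For part (ii) of each theorem, we may assume $\delta<1/10$. Take $n=k^{\lceil12/\delta\rceil}$. A gap of $O(n^{1/2-\delta})$ then satisfies (7), and the whole procedure runs in time polynomial in $k$. By Theorem A.4, this implies P = NP.

For part (i), take $\log_2n=\lceil k/(\log k)^{B_0+1}\rceil$ and $B=B_0+1$. The gap in Theorem 4.5(i) satisfies the first condition in (7), and the gap in Theorem 4.6(i) satisfies the second. For large $k$, any fixed polynomial in $n$ is smaller than $2^{k/(\log k)^{B_0}}$. By Theorem A.4, this contradicts ETH. ∎
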